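# A √2 Gap Between Threshold and Trigger Set Policies for Industrial Vending Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An industrial vending machine (IVM) can call for a replenishment when one item reaches its own reorder point (a *threshold policy*) or when the joint inventory state enters a *trigger set*. Sindermann, Gel and Erkip (2025) characterize the optimal trigger set and give an example in which it beats the best threshold policy by 0.15%. We determine how far this separation can be pushed in their lost-sales model, allowing reorder points to be any integers up to the slot capacities. Under independent Poisson demands, we construct instances in which every threshold policy costs at least √2 − o(1) times the optimum. We then prove that the best threshold policy costs at most √2(α\* + Δ), where α\* is the optimal cost and Δ is the largest jump of the optimal policy's index between adjacent continue states. The worst-case ratio therefore tends to exactly √2 as Δ/α\* → 0. Against the best fixed cycle, the worst-case ratio is exactly √2 with no restriction on Δ. Finally, for compound Poisson demand with arbitrary batch sizes and correlation across items, the ratio to the optimum is at most 1.89. The exact worst case for unrestricted Δ remains open.

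## 1. Introduction

A supplier who manages IVMs pays a fixed cost for each visit to a customer site and a penalty for each demand that finds a slot empty. Every visit refills all items, so the only decision is when to go. Sindermann, Gel and Erkip (2025), henceforth SGE, show that the optimal rule adds up one stockout rate per item and triggers a visit when the sum exceeds a critical value.

The familiar alternative gives each item a reorder point and triggers a visit when any item reaches it. SGE set such policies aside because they need not be optimal. Their evidence is a two-item instance (their Figure 2) in which the best threshold policy costs 7.3943 and the optimum is 7.3831. This leaves open whether the loss is always negligible, or whether it grows with the number of items, which runs into the hundreds in practice.

We show that neither is the case. The loss can approach 41%, and it is bounded by a constant that does not depend on the number of items. When there are many slow-moving items, an item's inventory carries almost no information about the time since the last visit. Threshold policies then space their visits nearly exponentially, although even spacing would be better. Our main result is that thresholds can never do worse than this against a fixed schedule, whatever the demand rates, slot allocations and stockout costs.

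### 1.1. Technical Contributions

**1.1.1. Lower Bound.** For every slot depth and positive lead time, we give Poisson instances with $J$ items in which the best threshold policy costs at least $\sqrt2-O(J^{-1/3})$ times the optimum (Theorem 1). On the single-slot instances, the approximate policy $\mu_{\alpha_G}$ of SGE costs at least $J^{1/3}/3$ times the optimum (Proposition 2).

**1.1.2. Matching Upper Bounds.** Under Poisson demand, any fixed cycle can be replaced by randomized thresholds so that no item loses more demand per cycle in expectation, and the mean cycle is at least $1/\sqrt2$ times as long (Theorem 2). The same holds for thresholds combined with a deadline. This yields the exact ratio $\sqrt2$ against fixed cycles and the bound $\sqrt2(\alpha^*+\Delta)$ against the optimum (Theorem 3).

**1.1.3. Batch and Correlated Demand.** SGE observe batch demand in their data and leave it for future work. For multivariate compound Poisson demand with finite means, we give an explicit randomized threshold policy that costs at most 1.89 times the optimum (Theorem 4).

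### 1.2. Organization

Section 2 reviews related work and Section 3 describes the model. Sections 4 and 5 present the lower and upper bounds for Poisson demand. Section 6 treats batch demand, and Section 7 concludes. All proofs are in the Electronic Companion.

## 2. Literature Review

*Literature on joint replenishment.* Threshold policies are the IVM form of the can-order policies of Balintfy (1964), with every item included in every order. Ignall (1969) showed that can-order policies need not be optimal. Silver (1974) and Federgruen et al. (1984) compute them by treating the orders triggered by other items as a Poisson stream. Atkins and Iyogun (1988) found numerically that periodic policies often outperform them. Ata et al. (2025) use both classes as benchmarks for a high-dimensional numerical method. We are not aware of a worst-case bound for threshold policies in the IVM model, against either the optimum or a fixed cycle.

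*Literature on guarantees for simple policies.* John et al. (2025) bound the cost of decoupled $(s,S)$ policies under a shared fixed cost by a factor that grows with the number of locations. In their policies each location orders separately, whereas here one item's trigger refills all items. Hu (2026a, b) proves tight $\sqrt2$ guarantees for serial systems and for single-item lost-sales systems, which are different models. Wei et al. (2019) compare time-based, quantity-based and optimal rules for clearing systems with several Brownian inputs. The penalty for memoryless rather than even spacing is itself a known effect; it appears, for example, in the randomized maintenance schedules of Bar-Noy et al. (2002).

*Methodological literature.* Proposition 1 adapts the stopping formulation of SGE, which rests on Breiman (1964). We use single-crossing and "new better than used" arguments from reliability theory (Barlow and Proschan 1975). Lemma 1 combines a derivative formula of Margulis–Russo type (Russo 1981) with Harris's inequality. That inequality states that two nondecreasing, square-integrable functions of independent real random variables have nonnegative covariance (Harris 1960, Esary et al. 1967).

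## 3. Problem Description

There are $J$ items. Item $j$ has $Q_j\ge1$ slots, mean demand rate $\lambda_j>0$ and a cost $b_j>0$ per lost unit. A visit costs $A>0$, arrives $\tau>0$ time units after it is triggered, and refills all items. At most one visit is outstanding. Let $\mathbf D(t)$ be the vector of demands in the $t$ time units since the last refill. As in SGE, lost demands are recorded, so the inventory state $\mathbf Q-\mathbf D(t)$ may have negative entries. We write $|\mathbf n|=\sum_j n_j$.

**Assumption 1 (Poisson demand).** The $D_j$ are independent Poisson processes, with total rate $\Lambda=\sum_j\lambda_j$.

**Assumption 2 (batch demand).** Transactions arrive as a Poisson process of rate $\Lambda$. They request i.i.d. nonzero vectors $\boldsymbol\xi\in\mathbb Z_+^J$ with $\lambda_j=\Lambda\,\mathbb E\xi_j<\infty$.

Assumption 1 is the model of SGE and is a special case of Assumption 2.

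A policy is a possibly randomized stopping time $\sigma$ with finite mean, applied afresh in each cycle. Its long-run average cost is
$$c(\sigma)=\frac{A+\sum_j b_j\,\mathbb E\,(D_j(\sigma+\tau)-Q_j)^+}{\tau+\mathbb E\sigma},$$
and $\alpha^*=\inf_\sigma c(\sigma)$. We compare three classes of policies.

- A **threshold policy** has parameters $\mathbf k\in\mathbb Z_+^J$ and triggers at $\sigma_{\mathbf k}=\inf\{t: D_j(t)\ge k_j\text{ for some }j\}$. The reorder point of item $j$ is $Q_j-k_j$, which may be negative.
- A **capped threshold policy** triggers at $\sigma_{\mathbf k}\wedge T$, where $k_j\in\{1,2,\dots,\infty\}$ and $0\le T<\infty$.
- A **fixed cycle** is a capped policy with every $k_j=\infty$. Its length is $T+\tau$.

Let $c_{\rm thr}$, $c_{\rm cap}$ and $c_{\rm fix}$ be the infima of the cost over these classes. If $\mathbf K$ is a random threshold vector independent of demand, then the numerator and denominator of $c(\sigma_{\mathbf K})$ are averages over the values of $\mathbf K$. Hence $c(\sigma_{\mathbf K})\ge c_{\rm thr}$, and we may randomize freely when bounding $c_{\rm thr}$ from above. The same holds for $c_{\rm cap}$.

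Define
$$L_j(n)=b_j\mathbb E(n+D_j(\tau)-Q_j)^+,\qquad g_j(n)=\Lambda\,\mathbb E[L_j(n+\xi_j)-L_j(n)],$$
and let $g(\mathbf n)=\sum_jg_j(n_j)$, $G_0=A+\sum_jL_j(0)$ and $\bar g=\sum_j\lambda_jb_j$. Under Assumption 1,
$$g_j(n)=\lambda_jb_jP(D_j(\tau)\ge Q_j-n),$$
so $g(\mathbf n)$ is the index $\hat g(\mathbf Q-\mathbf n)$ of SGE.

**Proposition 1.** *Under Assumption 2, each $g_j$ is nonnegative and nondecreasing, and*
$$c(\sigma)=\frac{G_0+\mathbb E\int_0^\sigma g(\mathbf D(t))\,dt}{\tau+\mathbb E\sigma}.\tag{1}$$
*Moreover, either $c_{\rm thr}=\alpha^*$, or $g(\mathbf 0)<\alpha^*<\bar g$. In the latter case $\sigma^*=\inf\{t:g(\mathbf D(t))>\alpha^*\}$ is optimal, and*
$$G_0-\alpha^*\tau\le\mathbb E\int_0^\infty(\alpha^*-g(\mathbf D(t)))^+dt.\tag{2}$$

The proof is provided in Electronic Companion EC.1.

**Definition 1.** Let $k_j^*=\min\{n\ge0:g(n\mathbf e_j)>\alpha^*\}$, with $k_j^*=\infty$ if there is no such $n$. The *largest continuation jump* is
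$$\Delta=\max\{g_j(n)-g_j(n-1):\ 1\le j\le J,\ 1\le n<k_j^*\},$$
with $\Delta=0$ if the set is empty.

Thus $\Delta$ is the most that one unit of demand can raise the index without triggering the optimal policy. It is at most $\max_j\lambda_jb_j$, so $\Delta/\alpha^*$ is small whenever no single item's stockout rate is comparable to the cost of the whole system.

## 4. Lower Bound for Threshold Policies

Fix a slot depth $q\ge1$, and choose the unit of time so that $\tau=1/2$. For an integer $m\ge2$, instance $\mathcal I_{m,q}$ has Poisson demand and $J=m^3$ identical items, with
$$Q_j=q,\qquad\lambda_j=1/J,\qquad A=m^2/2,$$
and with $b_j=b$ chosen so that $g_j(1)=1$.

**Theorem 1.** *In $\mathcal I_{m,q}$ we have $\alpha^*\le m$, $\Delta\le1$ and $c_{\rm thr}\ge\sqrt2\,m-O(1)$, where the implied constant is absolute. If $q=1$, then also $c_{\rm fix}\le m$.*

The proof is provided in Electronic Companion EC.2. In a typical cycle, no item is demanded twice, and each demand raises the index by about one. A trigger set policy can count demands and stop at the $m$th. A threshold policy can only designate a fraction $p$ of the items as sentinels and stop when one of them is demanded. Its waiting time is then nearly exponential, and its cost is about $Ap+1/p\ge\sqrt2\,m$.

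These instances have expensive, slow-moving items and describe a worst case rather than typical performance. They also expose two other rules. SGE's policy $\mu_{\alpha_G}$ triggers when the index exceeds
$$\alpha_G=\min_T\ G\big(\mathbb E[\mathbf Q-\mathbf D(T-\tau)]\big)/T,\qquad\text{where }G(\mathbf i)=A+\sum_jb_j\mathbb E(D_j(\tau)-i_j)^+.$$

**Proposition 2.** *In $\mathcal I_{m,1}$, the policy $\mu_{\alpha_G}$ costs at least $J^{1/3}\alpha^*/3$. So does every threshold policy whose reorder points are all nonnegative.*

Thus $\mu_{\alpha_G}$ has no constant-factor guarantee, and negative reorder points are necessary for the upper bounds that follow.

## 5. Matching Upper Bounds

We proceed in two steps. We first show that thresholds can replace a deadline at a loss of $\sqrt2$. We then show that thresholds with a deadline are within $\Delta$ of optimal.

### 5.1. Replacing a Schedule by Thresholds

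**Theorem 2.** *Under Assumption 1, for every capped threshold policy $\sigma^0$ there is a random threshold vector $\mathbf K$, independent of demand, such that $\mathbb E\sigma_{\mathbf K}\ge\mathbb E\sigma^0/\sqrt2$ and*
$$\mathbb E\int_0^{\sigma_{\mathbf K}}\mathbf 1\{D_j(t)\ge l\}\,dt\ \le\ \mathbb E\int_0^{\sigma^0}\mathbf 1\{D_j(t)\ge l\}\,dt\quad\text{for all }j\text{ and all }l\ge0.\tag{3}$$
*The law of $\mathbf K$ depends only on the demand rates and the parameters of $\sigma^0$. Consequently,*
$$c_{\rm thr}\le\sqrt2\,c_{\rm cap}\le\sqrt2\,c_{\rm fix}.$$

The proof is provided in Electronic Companion EC.3. Inequality (3) implies that no item loses more demand per cycle in expectation. One choice of $\mathbf K$ achieves this for all slot allocations, lead times and stockout costs at once.

The thresholds come from a fixed point at which each item waits as long as (3) permits. Every item whose threshold has been lowered then has a binding constraint at some level $l$. We show that the cumulative hazard of that item's trigger grows faster in time than the probability of being at or above level $l$. The binding constraints therefore combine into a single inequality for a convex cumulative hazard, and that inequality forces the cycle to be long.

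### 5.2. Comparison with the Optimal Trigger Set Policy

**Lemma 1.** *Under Assumption 1, if $g(\mathbf 0)<\alpha^*<\bar g$, then $c_{\rm cap}\le\alpha^*+\Delta$.*

The proof, in Electronic Companion EC.4, uses the thresholds $\mathbf k^*$ together with an independent random deadline. The deadline is chosen to reproduce the optimal policy's cycle length distribution. Proposition 1, Theorem 2 and Lemma 1 immediately give the following.

**Theorem 3.** *Under Assumption 1, $c_{\rm thr}\le\sqrt2\,(\alpha^*+\Delta)$.*

Applied to $\mathcal I_{m,q}$, Theorems 1 and 3 give $\alpha^*\ge m-O(1)$, so $\Delta/\alpha^*\to0$ along that family. The lower and upper bounds therefore meet.

**Corollary 1.** *Consider instances that satisfy Assumption 1.*

1. *The supremum of $c_{\rm thr}/c_{\rm fix}$ equals $\sqrt2$.*
2. *For every $\varepsilon>0$, the supremum of $c_{\rm thr}/\alpha^*$ over instances with $\Delta\le\varepsilon\alpha^*$ lies between $\sqrt2$ and $\sqrt2(1+\varepsilon)$. This remains true if every item is required to have a given number $q$ of slots.*

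## 6. Batch and Correlated Demand

The preceding upper bounds use independence across items. A different construction needs neither independence nor a bound on $\Delta$.

**Theorem 4.** *Under Assumption 2, $c_{\rm thr}\le1.89\,\alpha^*$.*

The proof is provided in Electronic Companion EC.5. The policy draws the thresholds independently, with
$$P(K_j>n)=\exp\Big(-\frac{g_j(n)-g_j(0)}{\alpha^*-g(\mathbf 0)}-\epsilon n\Big),\qquad n\ge0,\tag{4}$$
for a suitable $\epsilon>0$. Multiplying these probabilities over items shows that the chance of not having triggered decays exponentially in the joint index. The items thus respond collectively to the sum, although each observes only its own demand. The term $\epsilon n$ keeps the cycle from running on when the index levels off.

## 7. Conclusions and Future Work

Under Poisson demand, replacing a trigger set by item-level reorder points can raise cost by a factor approaching $\sqrt2$. This is the exact limiting worst case as $\Delta/\alpha^*\to0$, and it is the exact worst case relative to a fixed cycle. In the small-$\Delta$ regime the loss comes from the absence of a clock, since adding a deadline to the thresholds reduces it to at most $\Delta$.

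Two questions remain. First, for unrestricted $\Delta$ we have shown only that the worst-case ratio to the optimum lies between $\sqrt2$ and 1.89. We conjecture that it is $\sqrt2$ under Poisson demand. Second, Theorem 2 is an existence result, and we do not give an efficient algorithm for its fixed point.

---

# E-Companion: Proofs

## EC.1. Proof for the Problem Description

**Proof of Proposition 1.** Each $L_j$ is convex and nondecreasing, and it is affine with slope $b_j$ for $n\ge Q_j$. Hence $g_j$ is nonnegative and nondecreasing, and it equals $\lambda_jb_j$ for $n\ge Q_j$.

By the strong Markov property, the expected cost of a cycle is $A+\mathbb E\sum_jL_j(D_j(\sigma))$. Dynkin's formula at $\sigma\wedge t$, followed by monotone convergence, gives (1).

As all $k_j\to\infty$ we have $\mathbb E\sigma_{\mathbf k}\to\infty$, so (1) gives $c_{\rm thr}\le\bar g$. If $\alpha^*\ge\bar g$, it follows that $c_{\rm thr}=\alpha^*$.

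Suppose that $\alpha^*<\bar g$. For each $\alpha\in(\alpha^*,\bar g)$, some policy $\sigma$ has $c(\sigma)\le\alpha$, and therefore
$$G_0-\alpha\tau\le\mathbb E\int_0^\sigma(\alpha-g(\mathbf D(t)))\,dt\le\mathbb E\int_0^\infty(\alpha-g(\mathbf D(t)))^+dt.$$
The last integrand is bounded and vanishes once $\mathbf D(t)\ge\mathbf Q$, which takes finite expected time. Letting $\alpha\downarrow\alpha^*$ gives (2).

If $\alpha^*\le g(\mathbf 0)$, then (2) says that $G_0/\tau\le\alpha^*$, so the threshold vector $\mathbf k=\mathbf 0$ is optimal. Otherwise, since $g(\mathbf D(t))$ is nondecreasing, the right side of (2) equals $\mathbb E\int_0^{\sigma^*}(\alpha^*-g(\mathbf D(t)))\,dt$. This gives $c(\sigma^*)\le\alpha^*$. ∎

## EC.2. Proofs for the Lower Bound

**Proof of Theorem 1.** Write $\lambda=1/J$, so the total demand rate is 1. For $n\ge1$, the Poisson distribution satisfies
$$P(D_j(\tau)\ge n)\le\lambda\tau\,P(D_j(\tau)\ge n-1).$$
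Hence $g_j(0)\le\lambda\tau$ and $g(\mathbf 0)\le1/2$. If $q\ge2$, the same inequality gives $g_j(2)\ge2J$. Moreover,
$$G_0-A=Jb\lambda\int_0^\tau P(D_j(t)\ge q)\,dt\le\tau g(\mathbf 0)\le1/4.$$

*Upper bounds.* Consider the policy that triggers at the $m$th demand, or earlier if some item is demanded twice. After $i$ demands for distinct items, the index is at most $i+1/2$. The expected cycle cost is therefore at most
$$\frac{m^2}2+\frac14+\sum_{i=0}^{m-1}\Big(i+\frac12\Big)=m^2+\frac14.$$
The first $i$ demands are for distinct items with probability at least $1-\binom i2/J$. The expected cycle length is thus at least $\tau+m-\binom m3/J\ge m+1/3$, and so $\alpha^*\le m$.

If $q\ge2$, then $g_j(2)>\alpha^*$, so $k_j^*\le2$. If $q=1$, then $g_j$ is constant for $n\ge1$. In both cases $\Delta\le1$.

If $q=1$, then $b=J$. Since $(n-1)^+\le\binom n2$, a fixed cycle of length $m$ has expected stockout cost at most $Jb(\lambda m)^2/2=m^2/2$. Hence $c_{\rm fix}\le m$.

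*Lower bound.* Let $m$ be large, and let $\mathbf k$ have cost $c=c(\sigma_{\mathbf k})\le1.5m$; for other $\mathbf k$ there is nothing to prove. Every $k_j$ is positive, since otherwise $c\ge A/\tau=m^2$.

Let $p$ be the fraction of items with $k_j=1$. Since $P(D_j(t)\ge2)\le(\lambda t)^2/2$, a union bound gives
$$S(t):=P(\sigma_{\mathbf k}>t)=e^{-pt}S_1(t),\qquad 1-\frac{t^2}{2J}\le S_1(t)\le1.$$
Given $\sigma_{\mathbf k}>t$, an item with $k_j\ge2$ has been demanded with probability at least $\lambda t/(1+\lambda t)$. Consequently,
$$\mathbb E[g(\mathbf D(t))\mid\sigma_{\mathbf k}>t]\ge\mu(t):=\frac{(1-p)t}{1+t/J}.$$
By (1),
$$0<A-\frac c2\le\int_0^\infty S(t)\,(c-\mu(t))\,dt.\tag{EC.1}$$

Suppose that $p<1/(10m)$. For large $m$, we have $S(t)\ge0.6$ and $\mu(t)\ge0.99t$ on $[0,5m]$. Since $\mu$ is increasing, the integrand in (EC.1) is negative beyond $5m$. The integral is then at most
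$$\int_0^{5m}S(t)(1.5m-0.99t)\,dt\le\frac{(1.5m)^2-0.6\,(3.45m)^2}{1.98}<0,$$
which contradicts (EC.1).

Hence $p\ge1/(10m)$. Using $S_1(t)\mu(t)\ge(1-p)t-t^2/J-t^3/(2J)$ in (EC.1), we obtain
$$A-\frac c2\le\frac{c+1}p-\frac1{p^2}+\frac2{Jp^3}+\frac3{Jp^4}\le\frac{(c+1)^2}4+O(m).$$
Thus $(c+1)^2\ge2m^2-O(m)$, and $c\ge\sqrt2\,m-O(1)$. ∎

**Proof of Proposition 2.** Take $T=J+\tau$ in the definition of $\alpha_G$. The expected inventory vector is then $\mathbf 0$, and $G(\mathbf 0)=A+Jb\lambda\tau=(m^2+m^3)/2$. Hence $\alpha_G<1$.

After any demand the index is at least 1, so $\mu_{\alpha_G}$ triggers no later than the first demand. The same is true of a threshold policy with all $k_j\le1$. Any such policy has $\mathbb E\sigma\le1$ and costs at least $A/(3/2)=m^2/3\ge m\alpha^*/3$. ∎

## EC.3. Proofs for Replacing a Schedule by Thresholds

### EC.3.1. Supporting Results

We first interpolate between integer thresholds. For $x\in[1,\infty]$, let
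$$\phi_x(n)=\min\{1,(x-n)^+\}.$$
The *fractional threshold* $x$ is the random integer $K$ with $P(K>n)=\phi_x(n)$. For a Poisson process $N$ of rate $\lambda$, define
$$S(t;x)=\mathbb E\,\phi_x(N(t)),\qquad R(t;x)=-\log S(t;x),$$
$$\nu_{t,x}(n)=\frac{\phi_x(n)P(N(t)=n)}{S(t;x)},\qquad\Pi_l(t;x)=\sum_{n\ge l}\nu_{t,x}(n).$$
Here $S$ is the probability that the item has not triggered by time $t$, and $\nu_{t,x}$ is the law of its demand given that event.

**Lemma EC.1.**

1. *$\Pi_l(t;x)$ is nondecreasing in $x$.*
2. *For finite $x$, $R(\cdot\,;x)$ is smooth and convex, $R(0;x)=0$, and $0<R'(t;x)\le\lambda$ for $t>0$.*
3. *For an integer $l$ with $1\le l<x<\infty$, the ratio $R(t;x)/\Pi_l(t;x)$ is nondecreasing in $t>0$.*

*Proof.* For finite $x$, write $x=d+\beta$ with $d$ an integer and $0<\beta\le1$. Then $\phi_x(n)$ equals 1 for $n<d$, equals $\beta$ for $n=d$, and equals 0 for $n>d$. We use the fact that a monotone likelihood ratio implies stochastic order.

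(1) For $x'\ge x$, the ratio $\phi_x/\phi_{x'}$ is nonincreasing on the support of $\phi_{x'}$.

(2) Differentiating $S$ gives
$$R'(t;x)=\lambda\big[(1-\beta)\nu_{t,x}(d-1)+\nu_{t,x}(d)\big],$$
with $\nu_{t,x}(-1)=0$. The bracket is the mean of a nondecreasing $[0,1]$-valued function on $\{0,\dots,d\}$. Since $\nu_{t,x}(n)\propto\phi_x(n)(\lambda t)^n/n!$, this law increases stochastically in $t$. Hence $R'$ is nondecreasing.

(3) Here $1\le l\le d$. Let $\Gamma(t)=\nu_{t,x}(d)$. For some constants $a_n>0$,
$$\frac1{\Gamma(t)}=\sum_{n=0}^da_nt^{n-d},\qquad\frac{\Pi_l(t;x)}{\Gamma(t)}=\sum_{n=l}^da_nt^{n-d}.$$
The second expression is nonincreasing in $t$, so it suffices to show that $R/\Gamma$ is nondecreasing.

The first expression shows that $\log\Gamma(e^z)$ is concave in $z$. Therefore $\Gamma(vt)/\Gamma(t)$ is nondecreasing in $t$ for each $v\in(0,1]$. The formula in (2) gives $tR'(t;x)=((1-\beta)d/\beta+\lambda t)\,\Gamma(t)$, and hence
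$$\frac{R(t;x)}{\Gamma(t)}=\int_0^1\Big(\frac{(1-\beta)d}\beta+\lambda vt\Big)\frac{\Gamma(vt)}{\Gamma(t)}\,\frac{dv}v.$$
The integrand is nondecreasing in $t$. ∎

The next lemma is the source of the constant $\sqrt2$. It holds with equality when $R$ is linear and $\omega\equiv1$.

**Lemma EC.2.** *Let $R$ be smooth and convex on $[0,\infty)$, with $R(0)=0$ and $R'(t)>0$ for $t>0$. Let $\omega:[0,\infty)\to[0,1]$ be nonincreasing. Then*
$$\int_0^\infty\omega\,\big[(\sqrt2-R)^++Re^{-R}\big]\,dt\le2\int_0^\infty\omega\,e^{-R}\,dt.$$

*Proof.* Define
$$H(y)=(y-1)e^{-y}+\tfrac12\big((\sqrt2-y)^+\big)^2.$$
Then $H(0)=H(\infty)=0$ and $H'(y)=(2-y)e^{-y}-(\sqrt2-y)^+$.

We claim that $H\ge0$. This is clear for $y\ge1$. For $0\le y<1$, it states that $(1-y)e^{-y}\le(1-y/\sqrt2)^2$. Taking negative logarithms, this becomes
$$2y+\sum_{n\ge2}\frac{y^n}n\ \ge\ \sqrt2\,y+\sum_{n\ge2}2^{1-n/2}\,\frac{y^n}n,$$
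which holds term by term.

The right side of the lemma minus its left side equals $\int_0^\infty\omega(t)H'(R(t))\,dt$. This integral converges absolutely because $R$ grows at least linearly. Substituting $y=R(t)$ turns it into $\int_0^\infty H'(y)v(y)\,dy$, where $v=(\omega/R')\circ R^{-1}$ is nonnegative and nonincreasing. For each $s>0$, the set $\{v>s\}$ is an interval from 0 to some $y_s\in[0,\infty]$. By Fubini's theorem, the integral equals $\int_0^\infty H(y_s)\,ds\ge0$. ∎

### EC.3.2. Proof of Theorem 2

Let $\sigma^0=\sigma_{\mathbf k}\wedge T$. If $T=0$, take $\mathbf K=\mathbf 0$, so assume that $T>0$. We add a subscript $j$ to the functions of Section EC.3.1 when $\lambda=\lambda_j$. Put
$$S^0(t)=P(\sigma^0>t)=\mathbf 1\{t<T\}\prod_jS_j(t;k_j).$$

For $\mathbf x\in[1,\infty)^J$, give the items independent fractional thresholds $x_j$, and let $S(t)=\prod_jS_j(t;x_j)$. By independence, the left and right sides of (3) are, respectively,
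$$o_{jl}(\mathbf x)=\int_0^\infty S(t)\,\Pi_{jl}(t;x_j)\,dt,\qquad o^0_{jl}=\int_0^\infty S^0(t)\,\Pi_{jl}(t;k_j)\,dt.$$
Note that $o_{jl}(\mathbf x)=0$ if $l\ge x_j$, and that $o^0_{jl}>0$ if $l<k_j$.

*Step 1: a fixed point.* If $k_j$ is finite, set $\bar k_j=k_j$.

Suppose that $k_j=\infty$. Then $o^0_{jl}\le T(\lambda_jT)^l/l!$. If $x_j=l+1$, then $o_{jl}(\mathbf x)\ge(\lambda_j/\Lambda)^l/\Lambda$ whatever the other coordinates are, because the first $l$ demands may all be for item $j$. Choose $l\ge1$ so large that the second bound exceeds the first, and set $\bar k_j=l+1$.

On the box $\prod_j[1,\bar k_j]$, define
$$\Phi_j(\mathbf x)=\max_{1\le l<\bar k_j}\frac{o_{jl}(\mathbf x)}{o^0_{jl}},$$
with $\Phi_j=0$ if $\bar k_j=1$. Each $o_{jl}$ is a finite linear combination of products $\prod_i\phi_{x_i}(n_i)$, so $\Phi_j$ is continuous.

Consider the map that sends each $x_j$ to the point of $[1,\bar k_j]$ nearest to $x_j+1-\Phi_j(\mathbf x)$. By Brouwer's theorem it has a fixed point $\mathbf x$, which we use from now on.

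If $\Phi_j(\mathbf x)>1$, then $x_j=1$, and this forces $\Phi_j(\mathbf x)=0$, a contradiction. Hence $\Phi_j(\mathbf x)\le1$ for all $j$, so (3) holds for all $l\ge1$.

If $\Phi_j(\mathbf x)<1$, then $x_j=\bar k_j$. By the choice of $\bar k_j$, this is possible only if $k_j$ is finite, and then $x_j=k_j$.

Let $I=\{j:\Phi_j(\mathbf x)=1\}$. If $I$ is empty, then $\mathbf x=\mathbf k$ and $\int S\ge\int S^0$, and we go directly to Step 4.

*Step 2: from binding constraints to hazards.* Fix $j\in I$ and a level $l\ge1$ with $o_{jl}(\mathbf x)=o^0_{jl}>0$. Then $l<x_j$. Write $\Pi(t)=\Pi_{jl}(t;x_j)$ and $R_j(t)=R_j(t;x_j)$. Since $x_j\le k_j$, Lemma EC.1(1) gives
$$\int_0^\infty(S-S^0)\,\Pi\,dt\ge0.$$

Because $\mathbf x\le\mathbf k$, the function $S-S^0$ is nonpositive before $T$ and nonnegative after $T$. Let $\kappa=R_j(T)/\Pi(T)>0$. By Lemma EC.1(3), $R_j-\kappa\Pi$ has the same sign pattern. Their product is therefore nonnegative, and
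$$\int_0^\infty(S-S^0)R_j\,dt\ge\kappa\int_0^\infty(S-S^0)\,\Pi\,dt\ge0.$$
Summing over $j\in I$, with $R=\sum_{j\in I}R_j$, we obtain
$$\int_0^\infty S^0R\,dt\le\int_0^\infty SR\,dt.\tag{EC.2}$$

*Step 3: the cycle is long.* Let $\omega(t)=\prod_{j\notin I}S_j(t;k_j)$. Then $\omega$ is nonincreasing, $S=\omega e^{-R}$ and $S^0\le\omega$. By Lemma EC.1(2), $R$ satisfies the hypotheses of Lemma EC.2. Using (EC.2) and then that lemma,
$$\sqrt2\int S^0=\int S^0(\sqrt2-R)+\int S^0R\ \le\ \int\omega\big[(\sqrt2-R)^++Re^{-R}\big]\ \le\ 2\int S.$$
That is, $\mathbb E\sigma_{\mathbf K}\ge\mathbb E\sigma^0/\sqrt2$.

*Step 4: level zero and costs.* For $l=0$, inequality (3) reads $\mathbb E\sigma_{\mathbf K}\le\mathbb E\sigma^0$. If this fails, replace $\mathbf K$ by $\mathbf 0$ with probability $1-\mathbb E\sigma^0/\mathbb E\sigma_{\mathbf K}$. This makes the two means equal and only decreases the left sides of (3).

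Each $g_j$ is a nonnegative combination of the indicators $\mathbf 1\{n\ge l\}$, $l\ge0$. By (3), the numerator of (1) is no larger for $\sigma_{\mathbf K}$ than for $\sigma^0$. The denominator is at least $1/\sqrt2$ times as large. Hence $c_{\rm thr}\le c(\sigma_{\mathbf K})\le\sqrt2\,c(\sigma^0)$. ∎

## EC.4. Proof for the Comparison with the Optimal Policy

**Proof of Lemma 1.** Since $g(\mathbf 0)<\alpha^*$, every $k_j^*$ is at least 1. Let
$$B=\{\mathbf n\in\mathbb Z_+^J:n_j<k_j^*\text{ for all }j\},\qquad C=\{\mathbf n\in\mathbb Z_+^J:g(\mathbf n)\le\alpha^*\}.$$
Then $C\subseteq B$, and $\mathbf 1_C$ is nonincreasing.

Let $S_B(t)=P(\mathbf D(t)\in B)$, and let $P_t$ be the law of $\mathbf D(t)$ given $\mathbf D(t)\in B$. This is a product measure on $B$, with weights proportional to $t^{|\mathbf n|}\prod_j\lambda_j^{n_j}/n_j!$. Put $z(t)=P_t(C)$, so that $z(0)=1$ and $P(\sigma^*>t)=S_B(t)z(t)$. Differentiating the weights and applying Harris's inequality gives
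$$tz'(t)=\operatorname{Cov}_t(|\mathbf n|,\mathbf 1_C)\le0.$$

By Definition 1, the function $\Delta|\mathbf n|-g(\mathbf n)$ is nondecreasing on $B$. A second application of Harris's inequality gives $\operatorname{Cov}_t(g,\mathbf 1_C)\ge\Delta\,tz'(t)$, that is,
$$\mathbb E_t[g\mathbf 1_C]\ge z(t)\,\mathbb E_tg+\Delta\,tz'(t).$$
Since $S_B$ is nonincreasing, integration by parts shows that, for every $u>0$,
$$\int_0^utS_Bz'\,dt=uS_B(u)z(u)-\int_0^uz\,(S_B+tS_B')\,dt\ge-\int_0^uS_Bz\,dt\ge-\mathbb E\sigma^*.$$
Multiplying the preceding inequality by $S_B$ and integrating therefore yields
$$\int_0^\infty S_B(t)z(t)\,\mathbb E_tg\,dt\le\mathbb E\int_0^{\sigma^*}g(\mathbf D(t))\,dt+\Delta\,\mathbb E\sigma^*.\tag{EC.3}$$

Let $\Theta\in(0,\infty]$ be independent of demand with $P(\Theta>t)=z(t)$, and let $\sigma'=\sigma_{\mathbf k^*}\wedge\Theta$. Then $\sigma'$ has the same distribution as $\sigma^*$, and $\mathbb E\int_0^{\sigma'}g(\mathbf D(t))\,dt$ is the left side of (EC.3). By (1), $c(\sigma')\le\alpha^*+\Delta$.

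For finite $u$, the policy $\sigma'\wedge u$ is a mixture of capped threshold policies, so $c_{\rm cap}\le c(\sigma'\wedge u)$. Letting $u\to\infty$ completes the proof. ∎

## EC.5. Proof for Batch and Correlated Demand

**Proof of Theorem 4.** By Proposition 1, we may assume that $g(\mathbf 0)<\alpha^*<\bar g$. Set
$$\rho=1.89,\qquad\theta=0.34,\qquad\delta=e^{-\rho-1}<0.056.$$
Let $a=\alpha^*-g(\mathbf 0)$ and $X_t=(g(\mathbf D(t))-g(\mathbf 0))/a$. For $0\le y\le1$, let $\eta_y=\inf\{t:X_t>y\}$ and $U(y)=\mathbb E\eta_y$.

We have $1/\Lambda\le U(1)<\infty$, so $r:=\theta/U(1)$ lies in $(0,\Lambda)$. Choose $\epsilon>0$ such that
$$\Lambda\big(1-\mathbb Ee^{-\epsilon|\boldsymbol\xi|}\big)=r,$$
and draw the thresholds independently according to (4). Given the demand path, the probability that $\sigma_{\mathbf K}>t$ is $e^{-X_t-\epsilon|\mathbf D(t)|}$. In particular, $\mathbb E\sigma_{\mathbf K}\le1/r$. With $h(x)=(\rho-x)e^{-x}$,
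$$\mathbb E\int_0^{\sigma_{\mathbf K}}(\rho-X_t)\,dt=\int_0^\infty\mathbb E\big[h(X_t)e^{-\epsilon|\mathbf D(t)|}\big]\,dt.\tag{EC.4}$$

*Step 1: a monotone minorant.* We claim that, for all $x\ge0$,
$$h(x)\ge f(x):=(1+\theta)\Big[(1-x)^++\frac\delta\theta\mathbf 1\{x\le1\}\Big]-\delta.$$
The minimum of $h$ is $h(\rho+1)=-\delta$, which settles the case $x>1$. On $[0,1]$, $h$ is convex and lies above its tangent at 0.55. Since $e^{-0.55}>0.576$,
$$h(x)\ge e^{-0.55}\big[2.34(1-x)+0.287\big]\ge1.34(1-x)+0.165\ge(1+\theta)(1-x)+\frac\delta\theta=f(x).$$
Note that $f$ is bounded and nonincreasing.

*Step 2: an independent clock.* Mark each transaction $\boldsymbol\xi$ independently with probability $1-e^{-\epsilon|\boldsymbol\xi|}$. Marked transactions arrive at rate $r$, independently of the unmarked ones. Let $\tilde X_t\le X_t$ be the process computed from the unmarked transactions alone. Then
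$$\mathbb E\big[f(X_t)e^{-\epsilon|\mathbf D(t)|}\big]=\mathbb E[f(X_t);\text{ no mark by time }t]=e^{-rt}\,\mathbb Ef(\tilde X_t)\ge e^{-rt}\,\mathbb Ef(X_t).$$

*Step 3: discounted passage times.* Let $\zeta$ be an independent exponential time of rate $r$, and put
$$M(y)=\mathbb E(\eta_y\wedge\zeta)=\int_0^\infty e^{-rt}P(X_t\le y)\,dt.$$
Then $P(\eta_y>\zeta)=rM(y)$. Because $g$ is nondecreasing, the expected time for $X$ to exceed $y$ from any demand state is at most $U(y)$. The Markov property at $\zeta$ gives
$$U(y)\le M(y)+rM(y)U(y)\le(1+\theta)M(y),\qquad0\le y\le1.$$

*Step 4: conclusion.* By Steps 1–3, the quantity in (EC.4) is at least
$$(1+\theta)\Big[\int_0^1M(y)\,dy+\frac\delta\theta M(1)\Big]-\frac\delta r\ \ge\ \int_0^1U(y)\,dy=\mathbb E\int_0^\infty(1-X_t)^+dt.$$
Multiply by $a$, and use (2) together with $\rho a+g(\mathbf 0)\le\rho\alpha^*$. This gives
$$\mathbb E\int_0^{\sigma_{\mathbf K}}\big(\rho\alpha^*-g(\mathbf D(t))\big)\,dt\ge G_0-\alpha^*\tau\ge G_0-\rho\alpha^*\tau.$$
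By (1), $c_{\rm thr}\le c(\sigma_{\mathbf K})\le\rho\alpha^*$. ∎
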